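\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Existence and propriety of reference priors for hierarchical log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reference priors for discrete graphical models are known when the graph is decomposable and the parameters are grouped along a perfect order. We prove that the reference prior exists and is proper for every hierarchical log-linear model, every grouping of the parameters and every order of the groups. The result covers joint, marginal and conditional log-odds-ratios, as well as all semialgebraic parametrizations. The prior is given by a finite recursion on the whole parameter space. It is the limit in total variation of the usual truncated priors, provided the truncations are rectangular or satisfy a sharp growth condition. For groupings generated by a decomposition of the model we obtain product formulas, and we determine exactly when the order of the groups is immaterial.

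\vspace{.4cm}

\textit{Some key words}: Contingency table; Jeffreys' prior; Non-decomposable graph; O-minimal structure; Order-invariance; Reference prior.
\end{abstract}

\section{Introduction}

Hierarchical log-linear models describe a contingency table by listing the interactions allowed among its variables; see Lauritzen (1996, ch.~4). In a graphical model this list consists of the complete subsets of an undirected graph. If the graph is decomposable, the likelihood is a product of saturated multinomial terms. No such product is available for a chordless cycle, or for the model of no three-factor interaction.

Our subject is the choice of a default prior for these models. Conjugate families were given by Dawid and Lauritzen (1993) in the decomposable case and by Massam et al.\ (2009) in general, but they leave many hyper-parameters to the user. The reference prior algorithm of Berger and Bernardo (1992) asks only that the parameters be divided into groups and that the groups be ranked by importance. It proceeds through a limit over compact sets, however. The limit need not exist, is often improper, and can depend on the sets chosen (Berger and Bernardo, 1989).

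For contingency tables these questions have been settled in cases where the prior can be computed explicitly. Berger and Bernardo (1992) and Consonni et al.\ (2004) treat the saturated multinomial, and Consonni and Leucari (2006) treat discrete graphical models through their recursive factorization. The work closest to ours is that of Consonni and Massam (2007, 2012). They take a decomposable graph and group the parameters according to a perfect order of its cliques. For several parametrizations they show that the reference prior is the image of a product of Dirichlet laws with all hyper-parameters equal to $1/2$, and hence is proper. Their argument needs a block-diagonal information matrix whose block determinants factorize. It does not reach non-decomposable models, nor a decomposable model in which one interaction is singled out as the parameter of interest. With a single group the reference prior is Jeffreys' prior, whose propriety in related regression models was studied by Ibrahim and Laud (1991) and Dowty (2014). We know of no general result for several groups.

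We answer two questions. The first is whether existence and propriety survive when decomposability and the special grouping are both dropped. They always do (Theorem~\ref{thm:main}). The second is when the prior is independent of the order of the groups. For groupings that come from a decomposition we give a necessary and sufficient condition (Theorem~\ref{thm:dec}). The parametrizations are set up in \S\ref{sec:par}. The first question is treated in \S\ref{sec:ref}, along with examples showing that the hypotheses are needed. The second is treated in \S\ref{sec:dec}, where the formulas of Consonni and Massam appear as a special case. Section~\ref{sec:disc} discusses the scope of the results, and the Appendix contains the technical estimates.

\section{Models and parametrizations}\label{sec:par}

\subsection{Preliminaries}

Let $V$ be a finite set. For $\gamma\in V$ the variable $X_\gamma$ ranges over a finite set $\I_\gamma$ with at least two levels, one of which, $i^*_\gamma$, is the baseline. For $D\subseteq V$ put $\I_D=\prod_{\gamma\in D}\I_\gamma$ and $\I=\I_V$, and let $\I_D^*$ consist of the cells of $\I_D$ with no baseline component. All distributions $p$ on $\I$ are strictly positive. Marginal and conditional distributions are written $p^D$ and $p^{D|i_S}$.

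Let $\Delta$ be a family of subsets of $V$ which contains the singletons and is closed under taking subsets. Distinct vertices $\gamma,u$ are \emph{adjacent} if $\{\gamma,u\}\in\Delta$. For $A\subseteq V$, let $\cL_A$ be the linear span of all functions of $i_D$ with $D\in\Delta$, $D\subseteq A$. Let $\M_A$ be the set of distributions on $\I_A$ whose logarithm lies in $\cL_A$. The \emph{hierarchical model} defined by $\Delta$ is $\M_V$.

A basis of $\cL_V$ is formed by the constant $1$ and the indicators $1\{X_D=i_D\}$, for $\emptyset\ne D\in\Delta$ and $i_D\in\I_D^*$. The coefficients of the indicators in $\log p$ are
\begin{equation}\label{eq:theta}
\theta(i_D)=\sum_{A\subseteq D}(-1)^{|D\setminus A|}\log p(i_A,i^*_{V\setminus A}).
\end{equation}
As in Consonni and Massam (2007), their vector is denoted by $\theta^{mod}$. The sample size only multiplies the Fisher information by a constant, so we take it to be one.

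\subsection{Tame parametrizations}

By a \emph{smooth model} we mean a $C^1$ submanifold of the open probability simplex on $\I$ which is closed relative to that simplex. Every hierarchical model is a smooth model. A \emph{parametrization} is a $C^1$ diffeomorphism $\phi\mapsto p_\phi$ from an open set $\Phi\subseteq\R^d$ onto the model. Its Fisher information $J(\phi)$ is continuous and positive definite. The function
\[
\rho(\phi)=1/\min_{i\in\I}p_\phi(i)
\]
has compact sublevel sets.

A set is called \emph{definable} if it can be described by a first-order formula using real constants, inequalities, sums, products and the powers $t\mapsto t^r$ ($t>0$) with fixed real exponents $r$. In particular, semialgebraic sets are definable. A function is definable if its graph is, and a family of sets $A_x$ is definable if $\{(x,y):y\in A_x\}$ is. These sets form a polynomially bounded o-minimal structure (Miller, 1994). We use the following standard properties; see van den Dries and Miller (1996).
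\begin{itemize}
\item[(D1)] Projections, compositions, derivatives, and suprema or infima over some of the variables preserve definability.
\item[(D2)] The members of a definable family have a bounded number of connected components.
\item[(D3)] A definable family of non-empty sets $A_x$ has a definable selection $\zeta(x)\in A_x$.
\item[(D4)] Definable sets and maps are Borel. A definable map on $Y\subseteq\R^d$ is defined and $C^1$ in a neighbourhood of almost every point of $Y$.
\item[(D5)] If $v(x,t)$ is definable, there is a finite set of reals $r$ such that, for each $x$, either $v(x,t)=0$ for all large $t$, or $v(x,t)/t^r$ has a finite non-zero limit as $t\to\infty$ for one of these $r$.
\end{itemize}
Functions described as definable below take finite values.

\begin{definition}
A parametrization is \emph{tame} if the map $\phi\mapsto p_\phi$ is definable, possibly after some coordinates of $\phi$ have been replaced by their exponentials.
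\end{definition}

A hierarchical model is a semialgebraic set. A parametrization of it is therefore tame whenever each coordinate is either a semialgebraic function of $p$ or a real linear combination of logarithms of such functions. This includes $\theta^{mod}$ and all its invertible linear transformations. It also includes mean and mixed parametrizations, conditional probabilities, and the smooth marginal log-linear parametrizations of Bergsma and Rudas (2002).

\subsection{Parametrizations generated by a decomposition}

\begin{definition}
A \emph{decomposition} of $\Delta$ is an ordered partition $R_1,\ldots,R_k$ of $V$ into non-empty connected sets with the following property. If $H_l=R_1\cup\dots\cup R_l$, then the set $S_l$ of vertices of $H_{l-1}$ having a neighbour in $R_l$ belongs to $\Delta$. We put $S_1=\emptyset$ and $C_l=S_l\cup R_l$.
\end{definition}

The residuals of a perfect order of the cliques of a decomposable graph form a decomposition. So do the factors associated to a cut in Consonni and Massam (2007, \S4). For an arbitrary graph one may use a perfect order of the prime components (Leimer, 1993).

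Let $t_l$ be the vector of those basis indicators for which $D\subseteq C_l$ and $D\cap R_l\neq\emptyset$. Let $\tilde\theta_l$ be the corresponding part of $\theta^{mod}$, and let $\eta_l$ consist of the same contrasts (\ref{eq:theta}) computed from $p^{C_l}$. For a perfect order of cliques, $\eta=(\eta_1,\ldots,\eta_k)$ is the parameter that Consonni and Massam call $\theta^{cliq}$. The next lemma carries their relations between parametrizations over to the present setting.

\begin{lemma}\label{lem:fact}
For $p\in\M_V$ we have
\begin{equation}\label{eq:fact}
p(i)=\prod_{l=1}^kp^{R_l|i_{S_l}}(i_{R_l}),\qquad
p^{R_l|i_{S_l}}(i_{R_l})\propto\exp\langle\eta_l,t_l(i_{C_l})\rangle .
\end{equation}
The difference $\eta_l-\tilde\theta_l$ is a smooth function of $\tilde\theta_{l+1},\ldots,\tilde\theta_k$. Consequently $\eta$ is a tame parametrization with range $\R^d$. Its information matrix is block-diagonal, and the $l$-th block has determinant
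\begin{equation}\label{eq:kappa}
\kappa_l(\eta_l,p^{S_l})=\det\sum_{i_{S_l}}p^{S_l}(i_{S_l})\,\Cov_{\eta_l}(t_l\mid i_{S_l}),
\end{equation}
where $p^{S_l}$ depends only on $\eta_1,\ldots,\eta_{l-1}$.
\end{lemma}

\begin{proof}
A non-empty $D\in\Delta$ lies in $C_l$ for the largest $l$ such that $D$ meets $R_l$. Hence the $t_l$ partition the basis indicators. Suppose that $p^{H_l}\propto\exp\sum_{j\le l}\langle\beta_j,t_j\rangle$, where each $\beta_j-\tilde\theta_j$ is a smooth function of $\tilde\theta_{l+1},\ldots,\tilde\theta_k$. This holds for $l=k$.

Only $t_l$ involves $R_l$, so the law of $X_{R_l}$ given $X_{H_{l-1}}$ is proportional to $\exp\langle\beta_l,t_l\rangle$. It follows that $\log p^{C_l}-\langle\beta_l,t_l\rangle$ is a function of $i_{S_l}$, whence $\beta_l=\eta_l$. Summation over $i_{R_l}$ replaces $\langle\beta_l,t_l\rangle$ by a function of $i_{S_l}$ which is smooth in $\beta_l$. This function lies in $\cL_{H_{l-1}}$ because $S_l\in\Delta$, so the supposition holds for $l-1$.

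Finally, the score for $\eta_l$ is $t_l-E(t_l\mid X_{H_{l-1}})$. These scores are martingale differences, which gives block-diagonality and (\ref{eq:kappa}).
\end{proof}

For a space $\cL$ of functions on $\I$, let $\Gamma(\cL)$ be the Gram determinant in $L^2(p)$ of a fixed basis of $\cL$. A change of basis multiplies it by a positive constant, and we ignore such constants. Orthogonal projection on the constants, and on $\cL_{S_l}$, gives respectively
\begin{equation}\label{eq:gram}
\det\Cov(t)=\Gamma(\mathrm{span}(1,t)),\qquad
\kappa_l=\Gamma(\cL_{C_l})/\Gamma(\cL_{S_l}),
\end{equation}
for any vector $t$ of statistics which are linearly independent modulo constants.

\section{Reference priors}\label{sec:ref}

We first recall the algorithm of Berger and Bernardo (1992). Let $\phi=(\phi_1,\ldots,\phi_m)$, with $\phi_j\in\R^{d_j}$, be arranged in groups of decreasing importance. We write $\phi_{\le j}$, $\phi_{>j}$ and so on for the obvious subvectors. Let $J_{\ge j}$ be the block of $J$ belonging to $\phi_{\geq j}$, and put
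\[
h_j=\det J_{\ge j}/\det J_{\ge j+1},\qquad \det J_{\ge m+1}=1 .
\]
For a non-empty open set $K\subseteq\Phi$, let $K_{[j]}$ be its projection on the first $j$ groups; $K_{[0]}$ is a point. For $j=m,\ldots,1$ define
\begin{equation}\label{eq:rec}
g_j^K(\phi_{\le j})=\exp\{\tfrac12E_j^K\log h_j\},\qquad
Z_j^K(\phi_{<j})=\int g_j^K\,d\phi_j,\qquad
\pi_j^K=g_j^K/Z_j^K ,
\end{equation}
with $g_j^K=\pi_j^K=0$ outside $K_{[j]}$. Here $E_j^K$ is integration over $\phi_{>j}$, for fixed $\phi_{\le j}$, against the density $Q_j^K=\prod_{r>j}\pi_r^K$; thus $E_m^K$ is the identity. We say that the recursion is \emph{well defined} if, for all $j$, $E_j^K|\log h_j|<\infty$ on $K_{[j]}$ and $0<Z_j^K<\infty$ on $K_{[j-1]}$. Its output is then the probability density $\pi^K=Q_0^K$. We omit the superscript when $K=\Phi$.

An \emph{exhaustion} is an increasing sequence of non-empty open sets $K_n$ with union $\Phi$, each having compact closure in $\Phi$. The recursion is well defined on each $K_n$. We use open sets so that every non-empty section has positive measure; for boxes and balls this makes no difference. The reference prior is the limit of $\pi^{K_n}(\phi)/\pi^{K_n}(\phi^0)$ for a fixed point $\phi^0$, when this limit is finite and positive.

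\begin{definition}
An exhaustion is \emph{rectangular} if each $K_n$ is a product of $m$ sets, one for each group. It is \emph{moderate} if there are numbers $0<a_n\le b_n$ such that
\begin{equation}\label{eq:mod}
\{\log\rho\le a_n\}\subseteq K_n\subseteq\{\log\rho\le b_n\},\qquad a_n\to\infty,\qquad\log b_n=o(a_n).
\end{equation}
\end{definition}

The sets $\{\rho<n\}$, for large $n$, always form a moderate exhaustion. So do the balls $\{\|\theta^{mod}\|<n\}$ in a hierarchical model, because $\log\rho$ and $1+\|\theta^{mod}\|$ are within constant factors of each other.

We shall use a known invariance property (Datta and Ghosh, 1996). Let $\phi'$ be a second parametrization such that $\phi_{\le j}\mapsto\phi'_{\le j}$ is a diffeomorphism for every $j$. Then $h_j=h_j'\{\det(\partial\phi_j'/\partial\phi_j)\}^2$, and the last factor is free of $\phi_{>j}$. Hence (\ref{eq:rec}) commutes with the change of variables. In particular, exponentiating coordinates reduces the study of a tame parametrization to that of a definable one, and it preserves both kinds of exhaustion.

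The expectations in (\ref{eq:rec}) can rarely be computed. Whatever their values, we have
\begin{equation}\label{eq:env}
g_j^K\le s_j,\qquad\mbox{where}\quad s_j(\phi_{\le j})=\sup_{\phi_{>j}}h_j(\phi)^{1/2}\in(0,\infty]
\end{equation}
on $\Phi_{[j]}$, and $s_j=0$ elsewhere. The key fact is that this envelope is integrable.

\begin{prop}\label{prop:env}
Let the parametrization be definable and let $1\le j\le m$.
\begin{itemize}
\item[a)] The integral $\int s_j\,d\phi_j$ is bounded uniformly in $\phi_{<j}$.
\item[b)] For every definable $f\ge1$ on $\Phi_{[j]}$ there are $\eps\in(0,1]$ and a definable $F\ge1$ on $\Phi_{[j-1]}$ such that $\int f^\eps s_j\,d\phi_j\le F$.
\end{itemize}
\end{prop}

The proof selects in each fibre a point where the supremum is nearly attained, and bounds the volume of the set of selected points. For one-dimensional selections this device goes back to Kurdyka (1998); see also Daniilidis and Drusvyatskiy (2014, Theorem 4.4). Related selections occur in the quantitative Sard theory of Yomdin and Comte (2004). Dowty (2014) bounds an information volume by coordinate projections, as we do in (\ref{eq:cb}).

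\begin{proof}
Write $x=\phi_{<j}$, $y=\phi_j$ and $z=\phi_{>j}$. Given a definable selection $z=\zeta(x,y)$, let $\tau_x(y)\in[0,1]^{\I}$ be the vector of square roots of the cell probabilities at $(x,y,\zeta(x,y))$. Primes will denote derivatives in $y$, which exist almost everywhere by (D4). The Fisher information is four times the Gram matrix of the derivatives of $\sqrt p$. Completing the square, we obtain
\[
4\,\tau_x'^{\,T}\tau_x'=J_{yy}+J_{yz}\zeta'+\zeta'^TJ_{zy}+\zeta'^TJ_{zz}\zeta'\ \succeq\ J_{yy}-J_{yz}J_{zz}^{-1}J_{zy}.
\]
The last matrix has determinant $h_j$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:cb}
h_j(x,y,\zeta(x,y))^{1/2}\le2^{d_j}\sum_{B\subseteq\I,\ |B|=d_j}|\det\tau_{x,B}'(y)|,
\end{equation}
where $\tau_{x,B}$ consists of the coordinates of $\tau_x$ in $B$. Lemma~\ref{lem:jac} in the Appendix applies to each of these maps.

By (D3) we can choose $\zeta$, definably in $(M,x,y)$ for $M\ge1$, so that the left side of (\ref{eq:cb}) is at least $\frac12\min(s_j,M)$. The first part of Lemma~\ref{lem:jac}, with parameter $(M,x)$, bounds $\int\min(s_j,M)\,dy$ uniformly in $M$ and $x$. Letting $M\to\infty$ proves a).

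In particular, for each $x$ we have $s_j<\infty$ for almost every $y$. On the definable set $\{s_j<\infty\}$ choose $\zeta$ so that the left side of (\ref{eq:cb}) is at least $s_j/2$. The second part of Lemma~\ref{lem:jac} then gives b), if we take the smallest of the finitely many exponents that it supplies.
\end{proof}

We also need lower bounds, since $E_j\log h_j$ might a priori equal $-\infty$.

\begin{lemma}\label{lem:mom}
Let the parametrization be definable. Let $\mathcal K$ consist of $\Phi$ alone, or of $\Phi$ and the members of one rectangular exhaustion. Then the recursion is well defined for every $K\in\mathcal K$. Moreover:
\begin{itemize}
\item[a)] for $1\le j\le m$, $1/Z_j^K$ is bounded by a definable function of $\phi_{<j}$ which does not depend on $K$;
\item[b)] for $0\le j\le m$ and every definable $f\ge1$ on $\Phi$, there are $\eps>0$ and a definable $F\ge1$ on $\Phi_{[j]}$ such that $E_j^Kf^\eps\le F$ on $K_{[j]}$ for all $K\in\mathcal K$.
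\end{itemize}
\end{lemma}

\begin{proof}
We use downward induction on $j$. Statement b) is trivial for $j=m$. Suppose that $Q_j^K$ is defined and that b) holds for some $j\ge1$. Apply b) to $f=h_j+1/h_j$. Jensen's inequality gives $E_j^K|\log h_j|\le\eps^{-1}\log F$. Therefore
\[
u\le g_j^K\le s_j\quad\mbox{on }K_{[j]},
\]
where $u=F^{-1/(2\eps)}$ is positive and definable. By Proposition~\ref{prop:env}, $Z_j^K$ is finite.

Write $x=\phi_{<j}$. If $\mathcal K=\{\Phi\}$, let $Y_x$ be the section of $\Phi_{[j]}$ at $x$. Otherwise let $Y_x$ be one fixed open cube in the $j$-th factor of $K_1$. In both cases $\{x\}\times Y_x\subseteq K_{[j]}$ whenever $x\in K_{[j-1]}$. Let $w(x)$ be the supremum of those $r\in(0,1]$ for which $Y_x$ contains a cube of side $r$ on which $u(x,\cdot)\ge r$. The function $w$ is definable. It is positive because, by (D4), $u(x,\cdot)$ is continuous at some point of $Y_x$. Since $Z_j^K\ge w^{d_j+1}$, statement a) holds and $Q_{j-1}^K$ is defined.

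Now let $f\ge1$ be any definable function. Take $\eps$ and $F$ from b) at level $j$, and then take $\eps'\le1$ and $F'$ from Proposition~\ref{prop:env} b) applied to $F$. By Jensen's inequality,
\[
E_{j-1}^Kf^{\eps\eps'}\le\int(E_j^Kf^\eps)^{\eps'}\pi_j^K\,d\phi_j
\le w^{-d_j-1}\int F^{\eps'}s_j\,d\phi_j\le w^{-d_j-1}F'.
\]
This is b) at level $j-1$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider any tame parametrization of a smooth model, in particular of a hierarchical log-linear model, with any grouping and any order of the groups.
\begin{itemize}
\item[a)] The recursion (\ref{eq:rec}) is well defined on the whole parameter space. Thus
\begin{equation}\label{eq:ref}
\pi^R(\phi)=\prod_{j=1}^m\frac{\exp\{\frac12E_j\log h_j\}}{\int\exp\{\frac12E_j\log h_j\}\,d\phi_j}
\end{equation}
is a strictly positive probability density.
\item[b)] There is $\eps>0$ such that $\int\{\min_ip_\phi(i)\}^{-\eps}\,\pi^R(\phi)\,d\phi<\infty$.
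\item[c)] For every rectangular or moderate exhaustion, $\pi^{K_n}\to\pi^R$ at every point and in total variation. If $m\le2$, this holds for every exhaustion. In the moderate case the total variation distance is $O(e^{-\delta a_n})$ for some $\delta>0$.
\end{itemize}
Hence the reference prior exists, is the same for all these exhaustions, and is proper.
\end{theorem}

\begin{proof}
We may assume that the parametrization is definable. Parts a) and b) are then contained in Lemma~\ref{lem:mom}; for b) take $j=0$ and $f=\rho$.

For c), replace the superscript $K_n$ by $n$. We show by downward induction that $Q_j^n\to Q_j$ pointwise on $\Phi$. This is trivial for $j=m$. Suppose that it holds for some $j\ge1$, and that
\begin{equation}\label{eq:conv}
E_j^n\log h_j\to E_j\log h_j\quad\mbox{at every point of }\Phi_{[j]}.
\end{equation}
Then $g_j^n\to g_j$. By (\ref{eq:env}), Proposition~\ref{prop:env} and dominated convergence, $Z_j^n\to Z_j$. Hence $Q_{j-1}^n\to Q_{j-1}$. At the end of the induction we have $\pi^{K_n}\to\pi^R$ pointwise, and so in total variation by Scheff\'e's lemma.

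It remains to verify (\ref{eq:conv}) at each step. It is trivial for $j=m$. For $j=m-1$ we have $Q_{m-1}^n=1_{K_n}Q_{m-1}Z_m/Z_m^n$, and (\ref{eq:conv}) follows by dominated convergence. This settles the case $m\le2$.

For a rectangular exhaustion, fix $\phi_{\le j}$. The induction hypothesis and Scheff\'e's lemma give $Q_j^n\to Q_j$ in $L^1(d\phi_{>j})$. By Lemma~\ref{lem:mom}, $E_j^n(h_j+1/h_j)^\eps$ is bounded in $n$. Thus $\log h_j$ is uniformly integrable, and (\ref{eq:conv}) follows. For a moderate exhaustion, (\ref{eq:conv}) and the rate are proved in the Appendix.
\end{proof}

\noindent{\bf Remarks.} 1. For $\theta^{mod}$, or any invertible linear transformation of it, the functions $h_j$ are explicit. By (\ref{eq:gram}), $h_j=\Gamma(\cL^j)/\Gamma(\cL^{j+1})$, where $\cL^j$ is spanned by $1$ and the canonical statistics of the groups $j,\ldots,m$. This is a ratio of polynomials in the cell probabilities.

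2. By b), $\exp(\eps\|\theta^{mod}\|)$ is integrable for some $\eps>0$. The likelihood is bounded, so the log-linear parameters have posterior moments of all orders for every observed table. This includes tables for which the maximum likelihood estimate does not exist.

\medskip

The next example shows that c) fails for arbitrary exhaustions as soon as $m=3$, and that $o(a_n)$ cannot be replaced by $O(a_n)$ in (\ref{eq:mod}).

\begin{example}\label{ex:wild}
In a $2\times2$ table let $w=P(X_a=1)$. Let $x,y,z$ be the logits of $P(X_b=1\mid X_a=1)$, $P(X_b=1\mid X_a=0)$ and $w$, taken as three groups in this order. Let $\omega(t)$ be the probability density proportional to $1/\cosh(t/2)$. Up to constants,
\[
h_1=w\,\omega(x)^2,\qquad h_2=(1-w)\,\omega(y)^2,\qquad h_3=\omega(z)^2,
\]
so that $\pi^R=\omega(x)\omega(y)\omega(z)$. Put $q_n=\int_n^{n+1}\omega$ and $L_n(x)=\{n+\log\omega(x)\}/q_n$. For large $n$, $L_n(x)$ is of exact order $ne^{n/2}$, uniformly in $|x|<n$. Define
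\[
K_n=(-n,n)^3\cup\{|x|<n,\ n<y<n+1,\ -L_n(x)-1<z<-L_n(x)\}.
\]
A subsequence of these sets is an exhaustion. It satisfies the inclusions in (\ref{eq:mod}) with $a_n=n-1$ and $\log b_n=O(n)$.

When $z$ has density $\omega$, both $\log w$ and $\log(1-w)$ have mean $-2\log2$. Thus for $|y|<n$ both have expectation $-2\log2+O(ne^{-n/2})$ under $E_2^n$. For $n<y<n+1$ their expectations are $-L_n(x)+O(1)$ and $O(e^{-n})$ respectively. Hence $g_2^n$ equals $\omega(y)/2$ in the first range and $\omega(y)$ in the second, up to factors $1+O(ne^{-n/2})$. The second range therefore has probability $2q_n\{1+O(ne^{-n/2})\}$, and
\[
E_1^n\log w=-2\log2-2\{n+\log\omega(x)\}+o(1).
\]
It follows that $g_1^n(x)=\frac12e^{-n}\{1+o(1)\}$. The algorithm returns $\omega(y)\omega(z)$, which is flat in $x$ and improper.
\end{example}

Nor can tameness be replaced by real analyticity.

\begin{example}
Take two independent binary variables with success probabilities $\sin^2(x/2)$ and $\sin^2(y/2)$, where $x,y\in(0,\pi)$. The information for $(x,y)$ is the identity matrix. Use instead the groups $\psi=e^{1/y}\cot x$ and $y$. Then $h_2=1+(\partial x/\partial y)^2$ and $h_1=(\partial x/\partial\psi)^2/h_2$. For fixed $\psi$ we have $h_2=1+O(y)$ and $\frac12\log h_1=-1/y+O(1)$. On the rectangles $(-n,n)\times(1/n,\pi-1/n)$ this gives
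\[
\log g_1^n(\psi)=-\frac{\log n}{\ell(\psi)}+O(1),\qquad\ell(\psi)=\int_0^\pi h_2^{1/2}\,dy .
\]
Since $\ell(1)>\ell(0)$, the ratio $g_1^n(1)/g_1^n(0)$ tends to infinity. The algorithm has no finite positive limit.
\end{example}

\section{Reference priors associated to a decomposition}\label{sec:dec}

A prior that is common to all orders of the groups is convenient when several parameters are of interest; see Berger et al.\ (2015, \S2). Mendoza and Guti\'errez-Pe\~na (2015) ask for characterizations of models that have a common reference prior. We now evaluate (\ref{eq:ref}) for the groupings of \S2.3, and obtain a characterization of this kind for them. Orders are always listed from the most to the least important group.

\begin{theorem}\label{thm:dec}
Let $R_1,\ldots,R_k$ be a decomposition of a hierarchical model.
\begin{itemize}
\item[a)] The reference prior for the order $\eta_1,\ldots,\eta_k$ is
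\begin{equation}\label{eq:fwd}
\prod_{l=1}^k\frac{\kappa_l(\eta_l,p^{S_l})^{1/2}}{\int\kappa_l(\xi,p^{S_l})^{1/2}\,d\xi}.
\end{equation}
\item[b)] The reference prior for the order $\eta_k,\ldots,\eta_1$ is $\prod_l\nu_l(\eta_l)$, where the probability densities $\nu_l$ are given successively by
\begin{equation}\label{eq:bwd}
\nu_l(\eta_l)\propto\exp\Big\{\frac12\int\log\kappa_l(\eta_l,p^{S_l})\prod_{j<l}\nu_j(\eta_j)\,d\eta_j\Big\}.
\end{equation}
The same product, written in terms of $\theta^{mod}$, is the reference prior for the order $\tilde\theta_k,\ldots,\tilde\theta_1$.
\item[c)] All orders of $\eta_1,\ldots,\eta_k$ give the same prior if and only if
\begin{equation}\label{eq:join}
D\cup S_l\in\Delta\quad\mbox{for all $l$ and all $D\in\Delta$ with $D\subseteq R_l$.}
\end{equation}
In that case the distributions $p^{R_l|i_{S_l}}$ are a priori independent, and each has the Jeffreys prior of the model $\M_{R_l}$. The same prior results if each of these distributions forms a separate group, in any order.
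\item[d)] All orders of $\tilde\theta_1,\ldots,\tilde\theta_k$ give the same prior if and only if every $S_l$ is empty.
\end{itemize}
\end{theorem}

For a graphical model, (\ref{eq:join}) says that every vertex of $R_l$ is adjacent to every vertex of $S_l$. It places no restriction on the connected graph inside $R_l$.

\begin{proof}
By Theorem~\ref{thm:main} we may work on the whole parameter space, where all the integrals converge.

a), b) By Lemma~\ref{lem:fact}, the function $h$ attached to the group $\eta_l$ is $\kappa_l$, whatever the order. In a) it does not involve the less important groups, so the expectation in (\ref{eq:rec}) has no effect. In b) it does not involve the more important groups, and (\ref{eq:bwd}) follows by induction on $l$. For the order in b), the map $\theta^{mod}\mapsto\eta$ has the triangular form required for invariance, and its Jacobian is one.

c) Assume (\ref{eq:join}). The members of $\Delta$ inside $C_l$ are then all the sets $A\cup B$ with $A\subseteq S_l$, $B\subseteq R_l$ and $B\in\Delta$. Fix $i_{S_l}$, and let $U$ be the set of its non-baseline coordinates. By (\ref{eq:fact}), $p^{R_l|i_{S_l}}$ is the member of $\M_{R_l}$ with log-linear parameters $\sum_{A\subseteq U}\eta_l(i_A,i_B)$. By M\"obius inversion these parameters, collected over all $i_{S_l}$, are an invertible linear function of $\eta_l$.

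In these coordinates the information matrix has one diagonal block for each pair $(l,i_{S_l})$. This block is $p^{S_l}(i_{S_l})$ times the information matrix of $\M_{R_l}$. Whether the blocks with a common $l$ are merged or kept separate, each $h_j$ is therefore the square of the Jeffreys density of its own group, or of a product of such densities, times a function of the other groups. By downward induction on $j$, $Q_j$ is free of $\phi_{\le j}$ and the second factor cancels from $\pi_j$. This is the familiar argument of Datta and Ghosh (1995), and it gives the stated prior for every order.

Conversely, suppose that the priors in a) and b) agree. Then the $l$-th factor of (\ref{eq:fwd}) equals $\nu_l(\eta_l)$ almost everywhere. Since $\kappa_l$ is continuous,
\begin{equation}\label{eq:split}
\kappa_l\mbox{ is a function of $\eta_l$ times a function of $p^{S_l}$.}
\end{equation}
Suppose that (\ref{eq:join}) fails for some $l$, and write $R,S,C$ for $R_l,S_l,C_l$. We claim that there are adjacent vertices $\gamma\in S$, $u\in R$ and a set $B_0\subseteq C\setminus\{\gamma,u\}$ such that
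\begin{equation}\label{eq:B0}
B_0\cup\{u\}\in\Delta,\qquad B_0\cup\{u,\gamma\}\notin\Delta .
\end{equation}
Take a set $D$ violating (\ref{eq:join}); it is non-empty because $S\in\Delta$. Adding the vertices of $S$ to it one at a time, we find $D'\in\Delta$ with $D\subseteq D'\subseteq C$, and $\gamma\in S$ with $D'\cup\{\gamma\}\notin\Delta$. If $\gamma$ is adjacent to all of $R$, take $u\in D$ and $B_0=D'\setminus\{u\}$. Otherwise, since $R$ is connected and contains a neighbour of $\gamma$, there are adjacent $u,v\in R$ such that $u$ is adjacent to $\gamma$ and $v$ is not. Then take $B_0=\{v\}$. This proves the claim.

Let $X_\gamma$ have law $q$, and let $X_u$ have law $w_s$ given $X_\gamma=s$. Let all other variables be uniform, independent of each other and of this pair. The resulting $p$ is in the model. Moreover $p^S$ depends only on $q$, and $\eta_l$ depends only on $w=(w_s)$.

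Let $\mathcal W_B$ be the space of functions of $i_B$ that sum to zero in each coordinate, with $\mathcal W_\emptyset$ the constants. For $B\in\Delta$ with $B\subseteq C\setminus\{\gamma,u\}$, let $\mathcal N_B$ be the sum of the $\mathcal W_A$ over those $A\subseteq\{\gamma,u\}$ for which $A\cup B\in\Delta$. Then $\cL_C=\bigoplus_B\mathcal W_B\otimes\mathcal N_B$, and this sum is orthogonal in $L^2(p)$. Consequently
\[
\Gamma(\cL_C)=\prod_B\Gamma(\mathcal N_B)^{\dim\mathcal W_B}.
\]
There are five possibilities for $\mathcal N_B$, listed below. Here $\Sigma(w_s)$ is the covariance matrix under $w_s$ of the indicators of the non-baseline levels of $X_u$, so that $\det\Sigma(w_s)=\prod_rw_s(r)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
$\mathcal N_B$ & $\Gamma(\mathcal N_B)$\\ \hline
constants & $1$\\
functions of $i_\gamma$ & $\prod_sq(s)$\\
all functions of $(i_\gamma,i_u)$ & $\prod_{s,r}q(s)w_s(r)$\\
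functions of $i_u$ & $\prod_r\sum_sq(s)w_s(r)$\\
sums $f(i_\gamma)+f'(i_u)$ & $\{\prod_sq(s)\}\det\sum_sq(s)\Sigma(w_s)$
\end{tabular}
\end{center}
By (\ref{eq:B0}), one of the last two cases occurs. From (\ref{eq:gram}) and (\ref{eq:split}) we deduce that, for some integers $\alpha,\beta\ge0$ with $\alpha+\beta\ge1$,
\[
T(q,w)=\Big\{\prod_r\sum_sq(s)w_s(r)\Big\}^\alpha\Big\{\det\sum_sq(s)\Sigma(w_s)\Big\}^\beta
\]
is a function of $q$ times a function of $w$. When all the $w_s$ are equal, $T$ does not depend on $q$. Hence it does not depend on $q$ for any $w$. Letting $q$ tend to the point mass at $s$, we find that $\prod_rw_s(r)$ is the same for all $s$. This is absurd, because the $w_s$ are arbitrary.

d) If every $S_l$ is empty, then $\theta^{mod}=\eta$ and c) applies. Otherwise choose $l$ and adjacent vertices $\gamma\in S_l$, $u\in R_l$.

For each $j$ let $q_j$ be the uniform law on $\I_{S_j}$. The ratios $p^{S_j}/q_j$ lie between $\min p^{S_j}$ and its reciprocal, so (\ref{eq:kappa}) gives
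\[
|\log\kappa_j(\eta_j,p^{S_j})-\log\kappa_j(\eta_j,q_j)|\le(\dim\eta_j)\log(1/\min p^{S_j}).
\]
The right side is integrable under the prior in b), by Theorem~\ref{thm:main} b). Therefore $\nu_j$ is continuous, and it lies within constant factors of $\kappa_j(\eta_j,q_j)^{1/2}$.

If $\tilde\theta_l$ is placed last, its conditional reference density is proportional to $\Gamma(\cL')^{1/2}$, where $\cL'=\mathrm{span}(1,t_l)\subseteq\cL_{C_l}$. If all orders gave the same prior, the continuous function $\prod_j\nu_j^2/\Gamma(\cL')$ would thus be free of $\tilde\theta_l$.

Let all variables be independent, and all except $X_u$ uniform. Give $X_u$ mass $\eps$ at $i_u^*$ and equal masses elsewhere. Then $\tilde\theta_j=\eta_j=0$ for $j\ne l$, and $p^{S_l}=q_l$. By (\ref{eq:gram}), the ratio $\Gamma(\cL_{C_l})/\Gamma(\cL')$ would stay bounded away from zero as $\eps\to0$.

For any space $\cL$, however, $\Gamma(\cL)$ is of exact order $\eps^{z(\cL)}$, where $z(\cL)$ is the dimension of the subspace of functions in $\cL$ that vanish whenever $i_u\ne i_u^*$. Indeed, the Gram matrix has the form $(1-\eps)G_0+\eps G_1$ with $G_0,G_1\succeq0$, $G_0+G_1\succ0$ and $\dim\ker G_0=z(\cL)$. The function $1\{i_\gamma\ne i_\gamma^*\}1\{i_u=i_u^*\}$ belongs to $\cL_{C_l}$. It does not belong to $\cL'$, whose members are constant on $\{i_{R_l}=i^*_{R_l}\}$. Hence $z(\cL_{C_l})>z(\cL')$, and the ratio tends to zero. This contradiction completes the proof.
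\end{proof}

\noindent{\bf Remarks.} 1. For a perfect order of the cliques of a decomposable graph, and for the factorization associated to a cut, every $C_l$ belongs to $\Delta$. Then (\ref{eq:join}) holds and each $\M_{R_l}$ is saturated. The density in log-linear coordinates becomes proportional to
\begin{equation}\label{eq:cm}
\prod_{l=1}^k\prod_{i_{S_l}}\prod_{i_{R_l}}p^{R_l|i_{S_l}}(i_{R_l})^{1/2}.
\end{equation}
This recovers the priors in Proposition 3.1 and Theorems 3.1 and 4.1 of Consonni and Massam (2007).

2. That paper describes all its priors as independent of the order of the groups. For $\theta^{mod}$ this needs a correction. Its triangular change of variables establishes (\ref{eq:cm}) for the order $\tilde\theta_k,\ldots,\tilde\theta_1$. By d), some other order gives a different prior whenever a separator is non-empty.

\begin{example}
Take four binary variables, and let $\Delta$ be generated by the pairs $ab$, $ac$, $bc$ and $cd$. This model is not decomposable. Let $R_1=\{a,b,c\}$ and $R_2=\{d\}$, so that (\ref{eq:join}) holds. The space $\cL_{R_1}$ is the orthogonal complement in $\R^8$ of a vector with entries $\pm1$. All maximal minors of a basis therefore have the same absolute value. By the Cauchy--Binet formula, the reference prior for $\eta$, in either order, is proportional to
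\[
\Big\{\prod_{i\in\I_{R_1}}p^{R_1}(i)\Big\}^{1/2}\Big\{\sum_{i\in\I_{R_1}}\frac1{p^{R_1}(i)}\Big\}^{1/2}\prod_{i_c,i_d}p^{d|i_c}(i_d)^{1/2}.
\]
If instead $R_1=\{c,d\}$ and $R_2=\{a,b\}$, then (\ref{eq:join}) fails because $\{a,b,c\}\notin\Delta$. The two orders now give different priors, both proper.
\end{example}

\section{Discussion}\label{sec:disc}

In the decomposable case, propriety and order-invariance are both read off the formula (\ref{eq:cm}). Our results show that they have different causes. Propriety comes from the finiteness of the table and the tameness of the parametrization. It holds for every hierarchical model and every grouping, including the one-at-a-time groupings recommended by Berger and Bernardo. Theorem~\ref{thm:main} applies equally to tame parametrizations of other smooth models, such as Bayesian networks without hidden variables. Order-invariance, for the groupings of \S\ref{sec:dec}, is a combinatorial property of the decomposition.

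Since the priors are proper, they give Bayes factors with no arbitrary constant between any two hierarchical models. Whether those Bayes factors are suitable for model choice is a separate question. In general (\ref{eq:ref}) requires numerical integration, and we claim no conjugacy beyond the case (\ref{eq:cm}). The exponents $\eps$ and $\delta$ in Theorem~\ref{thm:main} are not explicit. Finally, parameters that mix probabilities with their logarithms, such as entropy, are not covered by our definition of tameness.

\section{References}

\begin{description}\setlength{\itemsep}{0pt}
\item BERGER, J. O. \& BERNARDO, J. M. (1989). Estimating a product of means: Bayesian analysis with reference priors. \emph{J. Am. Statist. Assoc.} \textbf{84}, 200--207.
\item BERGER, J. O. \& BERNARDO, J. M. (1992). Ordered group reference priors with application to the multinomial problem. \emph{Biometrika} \textbf{79}, 25--37.
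\item BERGER, J. O., BERNARDO, J. M. \& SUN, D. (2015). Overall objective priors. \emph{Bayesian Anal.} \textbf{10}, 189--221.
\item BERGSMA, W. \& RUDAS, T. (2002). Marginal models for categorical data. \emph{Ann. Statist.} \textbf{30}, 140--159.
\item COMTE, G., LION, J.-M. \& ROLIN, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} \textbf{44}, 884--888.
\item CONSONNI, G. \& LEUCARI, V. (2006). Reference priors for discrete graphical models. \emph{Biometrika} \textbf{93}, 23--40.
\item CONSONNI, G. \& MASSAM, H. (2007). Alternative parametrizations and reference priors for decomposable discrete graphical models. arXiv:0707.3873.
\item CONSONNI, G. \& MASSAM, H. (2012). Parametrizations and reference priors for multinomial decomposable graphical models. \emph{J. Multivariate Anal.} \textbf{105}, 380--396.
\item CONSONNI, G., VERONESE, P. \& GUTI\'ERREZ-PE\~NA, E. (2004). Reference priors for exponential families with simple quadratic variance function. \emph{J. Multivariate Anal.} \textbf{88}, 335--364.
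\item DANIILIDIS, A. \& DRUSVYATSKIY, D. (2014). Sweeping by a tame process. arXiv:1412.8581.
\item DATTA, G. S. \& GHOSH, M. (1995). Some remarks on noninformative priors. \emph{J. Am. Statist. Assoc.} \textbf{90}, 1357--1363.
\item DATTA, G. S. \& GHOSH, M. (1996). On the invariance of noninformative priors. \emph{Ann. Statist.} \textbf{24}, 141--159.
\item DAWID, A. P. \& LAURITZEN, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Ann. Statist.} \textbf{21}, 1272--1317.
\item DOWTY, J. G. (2014). Volumes of logistic regression models with applications to model selection. arXiv:1408.0881.
\item IBRAHIM, J. G. \& LAUD, P. W. (1991). On Bayesian analysis of generalized linear models using Jeffreys's prior. \emph{J. Am. Statist. Assoc.} \textbf{86}, 981--986.
\item KURDYKA, K. (1998). On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} \textbf{48}, 769--783.
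\item LAURITZEN, S. L. (1996). \emph{Graphical Models}. Oxford: Oxford University Press.
\item LEIMER, H.-G. (1993). Optimal decomposition by clique separators. \emph{Discrete Math.} \textbf{113}, 99--123.
\item MASSAM, H., LIU, J. \& DOBRA, A. (2009). A conjugate prior for discrete hierarchical log-linear models. \emph{Ann. Statist.} \textbf{37}, 3431--3467.
\item MENDOZA, M. \& GUTI\'ERREZ-PE\~NA, E. (2015). Comment on article by Berger, Bernardo, and Sun. \emph{Bayesian Anal.} \textbf{10}; arXiv:1504.07320.
\item MILLER, C. (1994). Expansions of the real field with power functions. \emph{Ann. Pure Appl. Logic} \textbf{68}, 79--94.
\item VAN DEN DRIES, L. \& MILLER, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Math. J.} \textbf{84}, 497--540.
\item YOMDIN, Y. \& COMTE, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Berlin: Springer.
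\end{description}

\appendix
\section{Appendix}

Here $|A|$ denotes Lebesgue measure. The volume of the members of a definable family need not be a definable function. Comte et al.\ (2000) describe it precisely in the subanalytic case, but the following rough comparison is enough for us.

\begin{lemma}\label{lem:vol}
For a definable family $A_x\subseteq[0,1]^d$ there is a definable function $v\ge0$ such that $v(x)^d\le|A_x|\le d\,v(x)$.
\end{lemma}

\begin{proof}
By (D2), the members of a definable family of subsets of $[0,1]$ are unions of boundedly many intervals, so their lengths are definable. Given $r\in(0,1]$, put $A^d=A_x$. For $j=d,\ldots,1$, let $A^{j-1}\subseteq[0,1]^{j-1}$ be the set of points over which the section of $A^j$ has length greater than $r$. These sets are definable in $(x,r)$. The set $A^0$ is either empty or a point, to which we give measure one. Fubini's theorem yields
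\[
r|A^{j-1}|\le|A^j|\le|A^{j-1}|+r .
\]
Hence $|A_x|\le dr$ if $A^0$ is empty, and $|A_x|\ge r^d$ otherwise. The set $A^0$ is empty for $r=1$. Let $v(x)$ be the infimum of those $r$ for which it is empty.
\end{proof}

\begin{lemma}\label{lem:jac}
Let $\sigma_x:Y_x\to[0,1]^d$, with $Y_x\subseteq\R^d$, be a definable family of maps. Then $\int_{Y_x}|\det\sigma_x'|\,dy$ is bounded uniformly in $x$. Moreover, if $f(x,y)\ge1$ is definable, there are $\eps\in(0,1]$ and a definable $F$ such that $\int_{Y_x}f^\eps|\det\sigma_x'|\,dy\le F(x)$.
\end{lemma}

\begin{proof}
Let $U_x$ be the set of interior points of $Y_x$ near which $\sigma_x$ is $C^1$ with non-zero Jacobian. These sets form a definable family, and by (D4) we may integrate over $U_x$ only. The fibres of $\sigma_x$ in $U_x$ are discrete. By (D2) they have at most $N$ points, with $N$ independent of $x$. Put $A_{x,t}=\sigma_x(\{y\in U_x:f(x,y)>t\})$. The area formula gives
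\[
\int_{\{f>t\}}|\det\sigma_x'|\,dy\le N|A_{x,t}|\le N.
\]
Taking $t=0$ proves the first assertion.

The sets $A_{x,t}$ decrease as $t\to\infty$. Their intersection is empty, because $f$ is bounded on each finite fibre. Hence $|A_{x,t}|\to0$, and the function $v(x,t)$ supplied by Lemma~\ref{lem:vol} tends to zero for each $x$. By (D5) there is $\eps\in(0,1]$, independent of $x$, such that $F_0(x)=\sup_{t\ge1}t^{2\eps}v(x,t)$ is finite. The function $F_0$ is definable, and
\[
\int f^\eps|\det\sigma_x'|\,dy\le N+\int_1^\infty\eps t^{\eps-1}\,Nd\,F_0(x)\,t^{-2\eps}\,dt=N+Nd\,F_0(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (\ref{eq:conv}) and of the rate, for a moderate exhaustion]
Call a sequence of functions $u_n$ on $(K_n)_{[j]}$ \emph{small} if $|u_n|\le Fe^{-\delta a_n}$ for all $n$, for some $\delta\in(0,1]$ and some definable $F\ge1$ on $\Phi_{[j]}$. Smallness is preserved by sums and by multiplication by a definable function. Since $\log b_n=o(a_n)$, it is also preserved by multiplication by $1+b_n$. The inequality $\min(1,u)\le u^\eps$ and Proposition~\ref{prop:env} b) show that, for any such $F$ and $\delta$,
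\begin{equation}\label{eq:small}
\int s_j\min(1,Fe^{-\delta a_n})\,d\phi_j\quad\mbox{is small as a function of }\phi_{<j}.
\end{equation}

We prove by downward induction that $e_j^n=\int|Q_j^n-Q_j|\,d\phi_{>j}$ is small. We have $e_m^n=0$. Suppose that $e_j^n$ is small for some $j\ge1$.

The maximum of $h_j+1/h_j$ over the compact set $\{\rho\le t\}$ is a definable function of $t$. By (D5) it grows at most polynomially. Hence $|\log h_j|\le c(1+b_n)$ on $K_n$, for a constant $c$. Outside $K_n$ we have $\rho>e^{a_n}$. Therefore, for any $\eps>0$,
\[
|E_j^n\log h_j-E_j\log h_j|\le c(1+b_n)e_j^n+\eps^{-1}e^{-\eps a_n}E_j\big[\{\rho(h_j+1/h_j)\}^\eps\big].
\]
With $\eps$ chosen by Lemma~\ref{lem:mom} b), the right side is small. This proves (\ref{eq:conv}) at level $j$.

Since $g_j^n$ and $g_j$ are both at most $s_j$, it follows that
\begin{equation}\label{eq:gdiff}
|g_j^n-g_j|\le s_j\min(1,Fe^{-\delta a_n})
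\end{equation}
on $(K_n)_{[j]}$, for suitable $F$ and $\delta$. On the rest of $\Phi_{[j]}$ we have $\inf_{\phi_{>j}}\rho\ge e^{a_n}$. After this definable infimum is added to $F$, inequality (\ref{eq:gdiff}) thus holds on all of $\Phi_{[j]}$. Finally,
\begin{align*}
e_{j-1}^n&\le\int|\pi_j^n-\pi_j|\,d\phi_j+\int1_{(K_n)_{[j]}}\,e_j^n\,\pi_j\,d\phi_j\\
&\le\frac2{Z_j}\int|g_j^n-g_j|\,d\phi_j+\frac1{Z_j}\int1_{(K_n)_{[j]}}\,e_j^n\,s_j\,d\phi_j .
\end{align*}
The first integral in the last line is small by (\ref{eq:small}) and (\ref{eq:gdiff}). The second is small by (\ref{eq:small}), because $e_j^n$ is small and at most $2$. By Lemma~\ref{lem:mom} a), $1/Z_j$ is bounded by a definable function. Hence $e_{j-1}^n$ is small, which completes the induction. At level $0$ we obtain $\int|\pi^{K_n}-\pi^R|\,d\phi=O(e^{-\delta a_n})$.
\end{proof}

\end{document}
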